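# What a Convex Constraint Is Worth under Supremum Loss: Gaussian Shifts and the Multiplicative Intensity Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a counting process $N_n$ on $[0,1]$ with intensity $\alpha(t)Z_n(t)$, where $Z_n$ is an observed predictable process and $\alpha$ is an unknown function. The usual estimate of $A(t)=\int_0^t\alpha$ is that of Aalen, 1978:

$$\hat A_n(t)=\int_0^t Z_n^{-1}\,1\{Z_n>0\}\,dN_n. \tag{1.1}$$

Millar, 1988, proved that $\hat A_n$ is locally asymptotically minimax (LAM) for losses based on the supremum norm, and asked whether it remains efficient when $\alpha$ is known to obey a constraint. He showed that it does at the "radial" points of the constraint set, for instance at an increasing hazard whose derivative stays away from zero. Kiefer and Wolfowitz, 1976, and Millar, 1979, had reached similar conclusions for the empirical cdf. Such theorems say that the amount $\Delta_n$ by which one can improve on the normalized maximum risk of the unconstrained estimate vanishes in the limit. They do not say how large $\Delta_n$ is, nor what feature of the constraint governs it.

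Two lines of work bear on this question. The first bounds the distance between the unconstrained estimate and one particular constrained estimate; see Wang, 1986, Balabdaoui and Wellner, 2007, and Durot and Lopuhaä, 2014. These bounds place no limit on what other estimates might gain. The second is second order minimax theory. Levit, 1980, and Bickel, 1981, found that for a large parameter set of fixed dimension the gain is a least Fisher information. Golubev and Levit, 1996, treated the estimation of a smooth cdf under integrated squared error. These methods rest on a fixed dimension or on a quadratic loss.

The present paper shows that, apart from logarithms, the Fisher information principle holds under supremum loss for *every* convex constraint on a Gaussian shift, in *every* dimension. In section 2 the loss is the largest of $M$ absolute linear forms, and $Q$ is its mean Hessian under the noise. The minimax gain equals the least $Q$-weighted Fisher information of the data, over all priors on the constraint set, up to powers of $\log(M/\delta)$ and an additive $\delta$. If the constraint set is compact and centrally symmetric, one may restrict attention to Gaussian priors, at the price of further logarithms which involve the dimension. This gives a matrix formula for the gain.

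Section 3 carries the result over to $\hat A_n$, for convex classes near a positive Lipschitz hazard, when $Z_n/n$ is close to a positive Lipschitz function. The additive error there is $O(n^{-1/5}\sqrt{\log n})$. The lower bound for $\Delta_n$ holds for all such classes. The matching upper bound holds for those that are closed under averaging over about $n^{2/5}$ cells, as monotonicity and bounds on variation are. Section 4 computes examples. For censored data with an increasing failure rate, near a hazard with slope bounded away from zero, $\Delta_n$ is $n^{-1/6}$ up to logarithms. Thus a constraint that LAM theory cannot detect is worth about $n^{5/6}$ observations.

We treat the expected supremum norm only; bounded losses and coverage probabilities are not covered. The improved estimates come from the minimax theorem and are not explicit.

The letters $c,C$ denote positive constants. They are absolute in section 2 and in proposition 3.1. Elsewhere they may depend on the fixed quantities $\alpha_0,q,f,K$ of section 3.

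## 2. The Gaussian shift with a convex constraint.

Let $Y=\theta+\xi$, where $\xi$ is standard normal in $\mathbb R^d$ and $\theta$ lies in a known set $\Theta$. An estimate $T$, which may be randomized, incurs the loss $\ell(T-\theta)$, where

$$\ell(x)=\max_{i\le M}|\langle v_i,x\rangle|,\qquad 0<|v_i|\le 1. \tag{2.1}$$

The *gain* from knowing $\Theta$ is

$$G(\Theta)=E\ell(\xi)-\inf_T\sup_{\theta\in\Theta}E\ell(T-\theta). \tag{2.2}$$

The function $F(x)=E\ell(x+\xi)$ is smooth, even and convex. Put

$$Q=\nabla^2F(0)=E[\nabla\ell(\xi)\xi^{\mathsf T}],\qquad Q(x)=\langle x,Qx\rangle . \tag{2.3}$$

Other quadratic forms are written in the same way. By homogeneity, $\operatorname{tr}Q=E\ell(\xi)$. For a random vector $X$ with density $p$, let $I(X)=EQ(\nabla\log p(X))$. Define

$$J(\Theta)=\inf I(\theta+\xi), \tag{2.4}$$

the infimum being over random $\theta$, independent of $\xi$, with values in a compact subset of $\Theta$. We shall use the standard relations (Stam, 1959; Brown, 1971)

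$$I(\theta+\xi)=EQ(E[\xi\mid Y]),\qquad I(aX)=a^{-2}I(X),\qquad I(X+X')\le I(X), \tag{2.5}$$

the last for $X'$ independent of $X$. By the first relation and the minimax theorem, $J(\Theta)$ is the gain for the quadratic loss $Q$.

**THEOREM 2.1.** *Let $\Theta\subset\mathbb R^d$ be nonempty and convex, let $0<\delta\le 1/2$, and put $L=\log(M/\delta)$. Then*

$$cL^{-5}J(\Theta)-\delta\ \le\ G(\Theta)\ \le\ CL^{2}J(\Theta)+\delta .$$

The theorem compares two minimax problems. It does not compare the two risks of a given estimate, which may be very different. Linear shrinkage on a Euclidean ball, for example, does well in quadratic loss but can put all of its bias into one coordinate.

If $\Theta$ is compact, convex and symmetric about $0$, let $\|\cdot\|_\Theta$ be its gauge and define

$$\Gamma(\Theta)=\min\big\{\operatorname{tr}Q(\mathrm I+\Sigma)^{-1}:\ E\|\Sigma^{1/2}\xi\|_\Theta^2\le1\big\}, \tag{2.6}$$

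where $\Sigma$ runs over covariance matrices. Thus $\Gamma$ is small when $\Theta$ holds a Gaussian measure that is wide in the directions that matter to $Q$. It is a quantitative counterpart of Millar's radial condition.

**THEOREM 2.2.** *Let $\Theta\subset\mathbb R^d$ be compact, convex and symmetric about $0$, and put $\Lambda=\log(2d\operatorname{tr}Q/\Gamma(\Theta))$. Then*

$$c\Lambda^{-3}\,\Gamma(\Theta)\ \le\ J(\Theta)\ \le\ C\Lambda\,\Gamma(\Theta).$$

Theorem 2.2 is proved in section 6.

**Proof of theorem 2.1.** Translate $\Theta$ so that $0\in\Theta$. Replace $L$ by $C_0\log(M/\delta)$. Call a quantity *negligible*, and denote it by $\omega$, if it is bounded by $CM^2L^Ce^{-L/2}$. If the absolute constant $C_0$ is large, all negligible quantities below are at most $\delta$.

*Step 1: the Hessian of $F$ is controlled on a large convex set.*

Let $u_i$ be the vertices of the convex hull of the $\pm v_i$. Then $\nabla\ell=u_i$ inside the convex cone on which $\ell=\langle u_i,\cdot\rangle$. Let $F_{ij}$ be the common face of cones $i$ and $j$, omitting faces of dimension less than $d-1$. Across $F_{ij}$ the gradient jumps by $u_i-u_j$, which is normal to $F_{ij}$. Hence, with $\varphi$ the standard normal density and $dy$ surface measure,

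$$\nabla^2F(x)=\sum_{i<j}a_{ij}(x)\frac{(u_i-u_j)(u_i-u_j)^{\mathsf T}}{|u_i-u_j|},\qquad a_{ij}(x)=\int_{F_{ij}}\varphi(y-x)\,dy . \tag{2.7}$$

Write $a_{ij}(0)=(2\pi)^{-1/2}e^{-s}$, so that $e^{-s}$ is the Gaussian measure of $F_{ij}$ in its hyperplane. Let $\mu_{ij}$ be the Gaussian barycentre of $F_{ij}$. Jensen's inequality gives $\exp|\mu_{ij}|^2\le \exp(s+|\mu_{ij}|^2/2)$, so $|\mu_{ij}|\le\sqrt{2s}$. By Prékopa's theorem $\log a_{ij}$ is concave, and its gradient at $0$ is $\mu_{ij}$. Therefore

$$a_{ij}(x)\le a_{ij}(0)\exp\langle\mu_{ij},x\rangle .$$

Let $\nu(x)$ be the largest of $\ell(x)$ and the numbers $|\langle\mu_{ij},x\rangle|/|\mu_{ij}|$, $\mu_{ij}\ne0$. This is a seminorm. If $\nu(x)\le L^{-1/2}$, then $a_{ij}(x)\le a_{ij}(0)\exp\sqrt{2s/L}$. The right side is at most $e^2a_{ij}(0)$ when $s\le2L$, and at most $e^{-L}$ otherwise. Thus there is a fixed matrix $R\succeq0$ of negligible trace such that

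$$\nabla^2F(x)\preceq Q'\equiv e^2Q+R\qquad\text{whenever }\nu(x)\le L^{-1/2}. \tag{2.8}$$

If $V$ is a standard normal vector, or a conditional expectation of one, then Jensen's inequality and Chernoff's bound give

$$P\{\nu(V)>t\}\le 6M^2e^{-t^2/2}. \tag{2.9}$$

In particular $P\{\nu(V)>\sqrt{2L}\}^{1/2}$ is negligible, and $E\nu(V)^2\le CL$. Since $|\langle\nabla F(y),x\rangle|\le\ell(x)\le\nu(x)$, this disposes of all the exceptional events below.

Finally put $m=\lceil8L^2\rceil+1$ and $\varepsilon=(m-1)^{-1/2}$, so that $\varepsilon\sqrt{2L}\le\frac12L^{-1/2}$.

*Step 2: the lower bound for $G$.*

Fix a finitely supported prior on $\Theta$, and write its Bayes risk as $E\ell(\xi)-g$. By the minimax theorem (Le Cam, 1986, ch. 2), $G(\Theta)$ is the infimum of such $g$. It is therefore enough to show that $J(\Theta)\le CL^5g+\omega$.

Write $\xi=(\xi_0+\varepsilon\xi_1)/\tau$, with $\xi_0,\xi_1$ independent standard normal and $\tau=\sqrt{1+\varepsilon^2}$. The vector $\sqrt m\,\xi_1-\xi$ is independent of $(\theta,\xi)$, so $Y_1=\theta+\sqrt m\,\xi_1$ can be produced from $Y$ by randomization. Let $D$ be a function of $Y_1$ and of further independent variables, with $\nu(D)\le\frac12L^{-1/2}$. The estimate $Y-D/\tau$ has Bayes risk $\tau^{-1}EF(\varepsilon\xi_1-D)$. This is at least $\tau^{-1}EF(\varepsilon\xi_1)-g$. Taylor's formula and (2.8) then give

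$$E\langle\nabla F(\varepsilon\xi_1),D\rangle\le 2g+\tfrac12EQ'(D)+\omega . \tag{2.10}$$

It remains to extract the linear part of $\nabla F$. We adapt the device used to bound the $K$-convexity constant (Pisier, 1989, ch. 2). Put $r=\lceil L\rceil$ and

$$x_k=\sin\frac{(2k-1)\pi}{4r},\qquad b_k=\sqrt{2/r}\;x_k,\qquad 1\le k\le r,$$

so that $\sum b_k^2=1$. M. Riesz's interpolation formula (Zygmund, 1959, ch. X), applied to $p(\sin t)$, shows that every odd polynomial $p$ of degree less than $2r$ satisfies

$$|p'(0)|\le 2r\max_k|p(x_k)|. \tag{2.11}$$

Take independent copies $Y_k=\theta_k+\sqrt m\,\xi_k$, $1\le k\le r$, of $Y_1$, and set

$$\bar\theta=m^{-1/2}\sum b_k\theta_k,\qquad \bar\xi=\sum b_k\xi_k,\qquad \hat\xi=E[\bar\xi\mid\bar\theta+\bar\xi].$$

Since $\sum b_k\le\sqrt r\le\sqrt m$, convexity gives $\bar\theta\in\Theta$. Hence $J'\equiv EQ(\hat\xi)\ge J(\Theta)$.

Let $\nabla\ell=\sum_jg_j$ be the Hermite expansion. Only odd $j$ occur, and $g_1(x)=Qx$. Define

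$$\Psi(t)=\sum_jt^j\,E\langle g_j(\bar\xi),\hat\xi\rangle .$$

The coefficient of $t$ is $J'$. All coefficients are at most $\sqrt M$ in absolute value, because $E|g_j|^2\le1$ and $g_j$ takes values in the span of the $v_i$. Now $\nabla F(\varepsilon\xi_1)=E[\nabla\ell(\xi)\mid\xi_1]=\sum_j m^{-j/2}g_j(\xi_1)$, and likewise for each copy. Conditioning on $\bar\xi$ and the $\theta$'s gives

$$E\langle\nabla F(\varepsilon\xi_k),\hat\xi\rangle=\Psi(\rho x_k),\qquad \rho=\sqrt{2/(rm)} .$$

The vector $\hat\xi$ is a function of $Y_1,\dots,Y_r$. So for $0<\kappa\le\varepsilon$ we may apply (2.10) to the $k$th copy, with $D=\pm\kappa\hat\xi\,1\{\nu(\hat\xi)\le\sqrt{2L}\}$. This yields

$$\kappa|\Psi(\rho x_k)|\le 2g+\tfrac12e^2\kappa^2J'+\omega .$$

The terms of $\Psi(\rho x)$ of degree at least $2r$ are negligible on $|x|\le1$. Apply (2.11) to the others, and choose $\kappa=\rho/(2e^2r)$, which is of order $L^{-5/2}$. We obtain

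$$J'\le 2e^{-2}\kappa^{-2}g+\tfrac12J'+\omega .$$

Thus $J(\Theta)\le CL^5g+\omega$, as required.

*Step 3: the upper bound for $G$.*

We construct a prior whose posterior can nearly be reflected about the observation. Let $\theta_1,\theta_2,\dots$ be i.i.d. in a compact subset of $\Theta$, and put $J_1=I(\theta_1+\xi)$. Set

$$\vartheta=m^{-1/2}\sum_{k\ge1}2^{-k}\theta_k,$$

so that $\sqrt m\,\vartheta\in\Theta$. Let $X_t=\vartheta+B_t$, where $B$ is an independent Brownian motion, and let $p_t$ be the density of $X_t$. For $4^{-k}\le t\le4^{1-k}$, the vector $X_t$ is distributed as $m^{-1/2}2^{-k}(\theta_k+\xi)$ plus an independent summand. By (2.5),

$$I(X_t)\le 4mJ_1/t,\qquad 0<t\le1. \tag{2.12}$$

Now reverse time (cf. Föllmer, 1985). In its own backward filtration, $X_1-X_t$ has drift $E[B_t\mid X_t]/t=-\nabla\log p_t(X_t)$. Removing the drift leaves a Brownian motion independent of $X_1$. So, with $\zeta=B_1$, the vector

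$$\zeta^*=\zeta+\int_0^1\nabla\log p_t(X_t)\,dt$$

is standard normal and independent of $X_1$. By (2.12) and Minkowski's inequality, $EQ(\zeta-\zeta^*)\le16mJ_1$.

Given $(X_1,\zeta^*)=(x,z)$, draw $\zeta'$, independently of $\zeta$, from the conditional law of $\zeta$ given $(X_1,\zeta^*)=(x,-z)$. The pairs $(X_1,\pm\zeta^*)$ have the same law. Hence $(X_1,\zeta,\zeta')$ and $(X_1,\zeta',\zeta)$ have the same law, and $U=(\zeta+\zeta')/2$ satisfies

$$EQ(U)\le16mJ_1,\qquad ER(U)\le\operatorname{tr}R. \tag{2.13}$$

Take $m$ independent copies of this construction, and let a bar denote the sum over the copies divided by $\sqrt m$. Then $\bar\vartheta\in\Theta$, and $\bar X_1=\bar\vartheta+\bar\zeta$ is an observation from our model under a prior on $\Theta$. An estimate based on $\bar X_1$ has the same Bayes risk for $\bar X_1-\bar\zeta$ as for $\bar X_1-\bar\zeta'$. By the triangle inequality and convexity, this risk is at least

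$$\tfrac12E\ell(\bar\zeta-\bar\zeta')=E\ell(\bar\zeta-\bar U)\ge E\ell(\xi)-E\langle\nabla\ell(\bar\zeta),\bar U\rangle .$$

In each term of $\bar U$, integrate out the other copies. Then use the exchangeability of $\zeta,\zeta'$ and the oddness of $\nabla F$. This gives

$$G(\Theta)\le\sqrt m\,E\langle\nabla F(\varepsilon\zeta),U\rangle=\tfrac12\sqrt m\,E\langle\nabla F(\varepsilon\zeta)-\nabla F(-\varepsilon\zeta'),U\rangle .$$

The two arguments of $\nabla F$ differ by $2\varepsilon U$. Outside an event controlled by (2.9), both lie in the convex set of (2.8). So the last expression is at most $\sqrt m\,\varepsilon\,EQ'(U)+\omega$. By (2.13) this is at most $CL^2J_1+\omega$. Taking the infimum over the law of $\theta_1$ completes the proof.

## 3. The Aalen estimate with a convex constraint.

Fix strictly positive Lipschitz functions $\alpha_0,q,f$ on $[0,1]$ and a constant $K$. Let $\|\cdot\|$ be the supremum norm and $\|x\|_f=\|x/f\|$. Put $A_0(t)=\int_0^t\alpha_0$ and $\Phi(t)=\int_0^t\alpha_0/q$. Let $X=W\circ\Phi$, with $W$ a standard Brownian motion; this is the limit process in Millar's theorem. For a nonempty class $\mathbf A_n$ of hazards define

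$$R_n=\inf_T\sup_{\alpha\in\mathbf A_n}E_\alpha\sqrt n\,\|T-A\|_f,\qquad \Delta_n=\sup_{\alpha\in\mathbf A_n}E_\alpha\sqrt n\,\|\hat A_n-A\|_f-R_n .$$

Let $d$ be the power of $2$ in $[n^{2/5},2n^{2/5})$, and put $\sigma^2=\Phi(1)/d$. Define $t_k$ by $\Phi(t_k)=k\sigma^2$, and call $I_k=(t_{k-1},t_k]$ the $k$th cell. Let $\bar\alpha$ be the step function obtained by averaging $\alpha$ over each cell. Put

$$\theta_k(\alpha)=\frac{\sqrt n}{\sigma}\int_{I_k}(\alpha-\alpha_0),\qquad \ell(x)=\max_{k\le d}\frac{\sigma|x_1+\dots+x_k|}{f(t_k)} . \tag{3.1}$$

Let $\Theta_n=\theta(\mathbf A_n)$ and $J_n=J(\Theta_n)$, the matrix $Q$ being formed from this $\ell$. Finally let $\eta_n=n^{-1/5}\sqrt{\log n}$.

**THEOREM 3.1.** *Assume (3.2)–(3.4) below, and let $\mathbf A_n$ be convex. Then, uniformly in $\alpha\in\mathbf A_n$,*

$$E_\alpha\sqrt n\,\|\hat A_n-A\|_f=E\|X\|_f+O(\eta_n),$$

*and for all large $n$*

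$$\Delta_n\ge c\,(\log n)^{-5}J_n-C\eta_n .$$

*If in addition $\bar\alpha\in\mathbf A_n$ whenever $\alpha\in\mathbf A_n$, then*

$$\Delta_n\le C(\log n)^2J_n+C\eta_n .$$

The first assumption makes the problem local:

$$\|\alpha-\alpha_0\|\le Kn^{-1/5}\qquad\text{for }\alpha\in\mathbf A_n. \tag{3.2}$$

The second says that the exposure is nearly deterministic:

$$Z_n\in\{0\}\cup[1,Kn],\qquad \sup_{\alpha\in\mathbf A_n}P_\alpha\{\|Z_n/n-q\|>Kn^{-2/5}\}\le Kn^{-4}. \tag{3.3}$$

The third says that the likelihood of the data on $[0,1]$ has its customary form:

$$\frac{dP_\alpha}{dP_{\alpha'}}=\exp\Big\{\int_0^1\log\frac{\alpha}{\alpha'}\,dN_n-\int_0^1(\alpha-\alpha')Z_n\,dt\Big\},\qquad\alpha,\alpha'\in\mathbf A_n. \tag{3.4}$$

No product structure is assumed.

The usual normal approximation of $d$ Poisson counts (cf. Brown, Carter, Low and Zhang, 2004) has total variation error of order $d/\sqrt n$, which is too large here. The next proposition makes the error exponentially small by changing the variance slightly. It is proved in section 6.

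**Proposition 3.1.** *Let $m\ge1$ and $0<\eta\le1/2$. There are two Markov kernels, depending only on $m$ and $\eta$, with the following property. Whenever $|\lambda-m|\le\eta m/2$, the first carries $N(\lambda,(1-\eta)m)$ to $\mathrm{Poisson}(\lambda)$, and the second carries $\mathrm{Poisson}(\lambda)$ to $N(\lambda,(1+\eta)m)$, each with total variation error at most $Cm\exp(-c\eta^3m)$.*

**Proof of theorem 3.1.** Let $e^\pm$ be the step functions equal to $e_k^\pm=n(q(t_k)\pm C_1n^{-2/5})$ on $I_k$. For large $C_1$, the event $\Omega_n=\{e^-\le Z_n\le e^+\}$ has probability at least $1-Kn^{-4}$.

For either sign, keep each point of $N_n$ with probability $\min(1,e^\pm/Z_n)$, and add new points at rate $\alpha\max(e^\pm-Z_n,0)$. The resulting process $N^\pm$ has the deterministic intensity $\alpha e^\pm$, so it is Poisson by Watanabe's theorem (Brémaud, 1981). On $\Omega_n$, forming $N^-$ adds no point and forming $N^+$ deletes none. The counts $N^\pm(I_k)$ are independent, with means

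$$\lambda_k=e_k^\pm\int_{I_k}\alpha_0+s_k\theta_k(\alpha),\qquad s_k=e_k^\pm\sigma/\sqrt n .$$

Since $\int_{I_k}\alpha_0=q(t_k)\sigma^2(1+O(1/d))$, (3.2) gives

$$\lambda_k=s_k^2\,(1+O(n^{-1/5})),\qquad s_k^2\asymp n^{3/5}. \tag{3.5}$$

*The risk of $\hat A_n$.* Put $X_n=\sqrt n(\hat A_n-A)$ and $\tilde X(t)=\sqrt n\,(\int_0^tdN^-/e^--A(t))$. On $\Omega_n$,

$$X_n-\tilde X=\sqrt n\int\Big(\frac1{Z_n}-\frac1{e^-}\Big)dM'+\sqrt n\int\frac{dM''}{Z_n},$$

where $M',M''$ are the compensated processes of kept and of deleted points. Restrict the integrals to the predictable set of times at which $e^-\le Z_n\le e^+$. They are then martingales of variance $O(n^{-2/5})$. Off $\Omega_n$, use the Schwarz inequality together with $\|X_n\|\le\sqrt n(N_n(1)+C)$, $EN_n(1)^2\le Cn^2$ and $E\|\tilde X\|^2\le C$. Doob's inequality now gives $E\|X_n-\tilde X\|\le Cn^{-1/5}$.

The increment of $\tilde X$ over $I_k$ is $\sigma(N^-(I_k)-\lambda_k)/s_k$. A Poisson variable can be coupled with a normal variable of the same mean and variance so that the mean square difference is bounded by an absolute constant (Rio, 2009). Do this independently in each cell. By (3.5) and Doob's inequality,

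$$E\max_k|\tilde X(t_k)-\sigma(\xi_1+\dots+\xi_k)|\le Cn^{-1/5}.$$

By Bernstein's maximal inequality, the largest oscillation of $\tilde X$ over a cell has expectation $O(\sigma\sqrt{\log n})=O(\eta_n)$. The same therefore holds for $X_n$, and it also holds for $X$. Thus $E\|X_n\|_f$ and $E\|X\|_f$ both equal $E\ell(\xi)+O(\eta_n)$. This proves the first assertion.

*The minimax risk.* Let $r(a)$ be the minimax risk over $\Theta_n$ for the loss $\ell$, when $\theta+a\xi$ is observed. It is $a$ times the minimax risk over $\Theta_n/a$ with unit noise. Since $\Theta_n$ is convex, it follows that

$$r(a)\le a\,r(1)\ \text{ for }a\ge1,\qquad r(a)\ge a\,r(1)\ \text{ for }a\le1. \tag{3.6}$$

Here $r(1)\le E\ell(\xi)\le C$. Estimates of the $A(t_k)$ may be truncated to a fixed bounded interval, so that losses on the grid are $O(\sqrt n)$. Total variation errors of order $n^{-4}$ can then be ignored.

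On $\Omega_n$ the process $N^-$ is obtained from the data by thinning. By (3.5) and proposition 3.1 we can therefore simulate $\theta(\alpha)+\sqrt{1+\eta_n}\,\xi$ with error $O(n^{-4})$. Use this vector to estimate the $A(t_k)$, and between grid points add on the increments of $\hat A_n$. The oscillation bound and (3.6) give $R_n\le r(1)+O(\eta_n)$. Hence $\Delta_n\ge G(\Theta_n)-O(\eta_n)$.

Now suppose that $\mathbf A_n$ is closed under averaging. Then every point of $\Theta_n$ comes from a step function in $\mathbf A_n$. Take a finitely supported prior on these step functions, and reveal $N^+$ along with the data. By (3.4), the likelihood on $\Omega_n$ is proportional to that of the Poisson process $N^+$. The posterior there is thus the posterior given the counts $N^+(I_k)$. So the Bayes risk on the grid is at least that for the counts alone, less $O(n^{-7/2})$.

By proposition 3.1 the counts can be simulated from $\theta+\sqrt{1-\eta_n}\,\xi$. Taking the supremum over priors and using (3.6) gives $R_n\ge r(1)-O(\eta_n)$. Hence $\Delta_n\le G(\Theta_n)+O(\eta_n)$.

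A constant multiple of $\ell$ has the form (2.1) with $M=d$. Theorem 2.1, with $\delta=1/n$, finishes the proof.

## 4. Censored data with constraints.

In this section $f\equiv1$. We first describe $Q$. Let $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$ be its eigenvalues, and put $\gamma_k=\binom{2k}k4^{-k}$. Let $\Pi_j$ be the projection on the $2^j$ Haar vectors of level $j$ in $\mathbb R^d$; the constant vector is added to level $0$.

**Proposition 4.1.** *Let $n$ be large, and write $H_k=\sigma(h_1+\dots+h_k)$. Then*

$$Q(h)=\sum_{k<l}w_{kl}(H_l-H_k)^2+\sum_{k<l}w'_{kl}(H_l+H_k)^2,\qquad w_{kl}=\frac{2\beta_{kl}\,\gamma_{k-1}\gamma_{d-l}}{\sqrt{2\pi}\,\sigma\,(l-k)^{3/2}},$$

*where $w'_{kl}\ge0$, $0\le\beta_{kl}\le1$, and $\beta_{kl}\ge c$ for $k\ge d/2$. Moreover*

$$\lambda_i(Q)\ge c\,i^{-3/2}\quad(i\le d/8),\qquad \operatorname{tr}(Q\Pi_j)\le C\,2^{-j/2}\sqrt{j+1}. \tag{4.1}$$

The proof is in section 6. The first sum in $Q(h)$ is a weighted discrete version of $\iint (H_t-H_s)^2|t-s|^{-3/2}ds\,dt$, the Sobolev form of order $1/4$.

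Two rules for computing $J_n$ follow. Suppose first that in the Gaussian shift some estimate has $E|T-\theta|^2\le m$ throughout $\Theta_n$, for an integer $1\le m\le d/16$. Under any prior, $E[\xi\mid Y]$ has covariance $\mathrm I-V$, where $V$ is the mean posterior covariance of $\theta$. Here $0\preceq V\preceq\mathrm I$ and $\operatorname{tr}V\le m$. Hence

$$J_n\ge\sum_{i>m}\lambda_i(Q)\ge c\,m^{-1/2}. \tag{4.2}$$

Suppose next that $\Theta_n$ contains a translate of the box of vectors $h$ whose Haar coefficients of level $j$ lie in $[-a_j,a_j]$. Give the coefficients independent priors with densities $a_j^{-1}\cos^2(\pi x/2a_j)$, which have Fisher information $\pi^2/a_j^2$; if $a_j=0$, use a point mass. Then (2.5) and (4.1) give

$$J_n\le C\sum_j2^{-j/2}\sqrt{j+1}\,\min(1,a_j^{-2}). \tag{4.3}$$

A vector $h$ in the box changes the hazard on $I_k$ by $u_k=\sigma h_k/(\sqrt n\,|I_k|)$, and

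$$|u_k|\le Cn^{-1/2}\sum_ja_j2^{j/2},\qquad \ell(h)\le C\sum_ja_j2^{-j/2}. \tag{4.4}$$

Now let $n$ independent lifetimes with hazard $\alpha$ be followed up to time $1$, under independent censoring. Assume that the censoring times have a fixed survival function $\bar G$ which is Lipschitz and positive on $[0,1]$; the case $\bar G\equiv1$ is allowed. For a class $\mathbf A$ containing $\alpha_0$, and for $1\le b\le n^{1/10}$, put

$$\mathbf A_n=\Big\{\alpha\in\mathbf A:\ \|\alpha-\bar\alpha_0\|\le n^{-1/5},\ \ \max_k|A(t_k)-A_0(t_k)|\le b/\sqrt n\Big\}. \tag{4.5}$$

The number $b$ plays the part of the radius in Millar's neighbourhoods. Conditions (3.2) and (3.4) hold. So does (3.3), with $q=e^{-A_0}\bar G$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

If $\mathbf A$ is convex and closed under averaging, so is $\mathbf A_n$. This covers monotonicity, bounds on total variation, bounds on $\int\phi(\alpha)$ for convex $\phi$, arbitrary convex restrictions on the values $A(t_k)$, and all intersections of these.

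**Example 4.1: localization alone.** Let $\mathbf A$ consist of all hazards. By (4.4), the box with $a_j=c_1b$ for all $j$ lies in $\Theta_n$ if $c_1$ is small. So $J_n\le Cb^{-2}$.

For the converse, let $v$ be a unit eigenvector for $\lambda_1(Q)$. By (2.3), $\lambda_1(Q)|\langle v,\theta\rangle|\le\ell(\theta)\le b$ on $\Theta_n$. Since $E\langle v,\xi\rangle\langle v,Y\rangle=1$, the Schwarz inequality gives $E\langle v,E[\xi\mid Y]\rangle^2\ge cb^{-2}$ under any prior. Thus $J_n\asymp b^{-2}$.

In particular, for $b=n^{1/10}$ the localization alone gives $\Delta_n=O(n^{-1/5}\log^2n)$.

**Example 4.2: increasing failure rate.** Let $\mathbf A$ consist of the nondecreasing hazards, and let $b=n^{1/10}$. Assume that $\alpha_0(t)-\alpha_0(s)\ge c(t-s)$ for $s<t$. We show that for large $n$

$$c\,n^{-1/6}(\log n)^{-5}\ \le\ \Delta_n\ \le\ C\,n^{-1/6}(\log n)^{5/2}. \tag{4.6}$$

The Gaussian shift amounts to observing the bounded monotone sequence of cell averages of $\alpha$, with independent errors of variance of order $d/n$. Add noise to give the errors a common variance $v\asymp d/n$. Isotonic regression then has total mean square error at most $C(d^{1/3}v^{2/3}+v\log d)$ (Zhang, 2002). On the scale of $\theta$ this is at most $Cn^{1/3}$. By (4.2), $J_n\ge cn^{-1/6}$.

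For the other bound, choose $j_0$ with $c_1n^{1/3}\le2^{j_0}<2c_1n^{1/3}$. Group the cells into $2^{j_0}$ blocks, each of $d2^{-j_0}$ consecutive cells. Let $\alpha_*$ be the mean of $\bar\alpha_0$ and the blockwise average of $\alpha_0$. It rises by at least $c/d$ from each cell to the next, and by at least $c2^{-j_0}$ across each block boundary. Its integral is within $C4^{-j_0}$ of $A_0$.

Take $a_j=2^{2(j_0-j)/7}$ for $j<j_0$, and $a_j=0$ otherwise. By (4.4), $|u_k|\le Cc_1^{3/2}2^{-j_0}$. Within a block $h$ is constant and $|I_{k+1}|/|I_k|=1+O(1/d)$, so $|u_{k+1}-u_k|\le C|u_k|/d$. For small $c_1$ and large $n$, the step function $\alpha_*+u$ is therefore nondecreasing. It is within $O(n^{-1/3})$ of $\bar\alpha_0$, and $\ell(h)=O(n^{2/21})=o(b)$. So it belongs to $\mathbf A_n$.

By (4.3), $J_n\le Cn^{-1/6}\sqrt{\log n}$. Theorem 3.1 now gives (4.6). Example 4.1 shows that this gain is due to the monotonicity and not to the localization.

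## 5. Complements.

**Complement 5.1: the limit experiment.** Theorem 2.1 does not involve $d$. It therefore extends to a convex subset $\Theta$ of the Hilbert space of an infinite dimensional Gaussian shift, with $J(\Theta)$ defined as the infimum of $J$ over the polytopes in $\Theta$. Indeed, by the minimax theorem $G(\Theta)$ is the corresponding infimum of $G$, and for a polytope sufficiency reduces the problem to finite dimension.

For a shift of the process $X$, replacing the supremum over $[0,1]$ by the maximum over $M$ equally spaced points alters $G$ by $O(\sqrt{\log M/M})$. This follows as in section 3, by using the increments of the data between grid points. So in Millar's limit experiment no condition other than convexity is needed.

**Complement 5.2: survival functions.** Take $f=\exp(A_0)$. An estimate of $A$, or of $\exp(-A)$, is not made worse by truncating it to the range allowed by (3.2). In that range

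$$|e^{-T}-e^{-A}|=f^{-1}|T-A|\,(1+O(n^{-1/5})).$$

Hence the normalized minimax risk for $\exp(-A)$ in the plain supremum norm is $R_n+O(n^{-1/5})$, and theorem 3.1 describes it as well.

**Complement 5.3: limits of theorem 2.1.** Some logarithm is unavoidable. Let $\ell$ be the maximum norm on $\mathbb R^{2m}$ and let $\Theta=\mathbb R^m\times\{0\}$. Then $J=\frac12E\ell(\xi)\asymp(\log m)^{1/2}$. On the other hand $G$ is the difference between the expected maxima of $2m$ and of $m$ absolute normal variables, which is of order $(\log m)^{-1/2}$. We do not claim that the exponents $5$ and $2$ are the best.

Convexity cannot simply be dropped. Let $d=1$, $\ell(x)=|x|$, and let $\Theta$ be the lattice of small span $a$. Rounding $Y$ to the lattice gains an amount of order $a^2$. A wide prior on the lattice makes the density of $Y$ so flat that $J\le C\exp(-c/a^2)$.

## 6. Proofs.

**Proof of theorem 2.2.** For a $d\times d$ matrix $u$ put $\mathfrak l(u)=(E\|u\xi\|_\Theta^2)^{1/2}$. Then $\Gamma$ is the minimum of $\operatorname{tr}Q(\mathrm I+uu^{\mathsf T})^{-1}$ over $\mathfrak l(u)\le1$.

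*Upper bound.* Take a minimizing $u$, and let $\theta$ be centred normal with covariance $uu^{\mathsf T}/(C_1\Lambda)$. Then $I(\theta+\xi)\le C_1\Lambda\Gamma$. Let $\Omega=\{\theta\in\Theta\}$. By the Gaussian tail bound (Ledoux and Talagrand, 1991, ch. 3), $p=P(\Omega^c)\le4\exp(-C_1\Lambda/8)$. For large $C_1$ this is at most $(\Gamma/2\operatorname{tr}Q)^2$.

Put $\pi=P(\Omega\mid Y)$. Using the prior conditioned on $\Omega$, we get

$$(1-p)J(\Theta)\le E\big[\pi^{-1}Q(E[\xi1_\Omega\mid Y])\big].$$

The event $\{\pi\ge1/2\}$ contributes at most $4I(\theta+\xi)+4p\operatorname{tr}Q$. Its complement has probability at most $2p$, and contributes at most $E[Q(\xi);\pi<1/2]\le\sqrt{6p}\operatorname{tr}Q$. So $J(\Theta)\le C\Lambda\Gamma$.

*Lower bound.* We use an extremal position argument of the kind in Pisier, 1989, ch. 3, together with his $K$-convexity inequality (ibid., ch. 2). The latter implies that if $\zeta$ is standard normal and $\phi(\zeta)\in\Theta$, then

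$$\mathfrak l\big(E[\phi(\zeta)\zeta^{\mathsf T}]\big)\le K_d\equiv C\log(2d). \tag{6.1}$$

The argument uses only that $Q\succeq0$. Adding $t\mathrm I$ to $Q$ changes $J$ and $\Gamma$ by at most $td$, so we may assume that $Q$ is invertible.

Define a norm on matrices by $|w|_*=\min\{\max(\mathfrak l(u),\|e\|_{\rm op}):w=u+e\}$. If $|w|_*\le1$, then $\mathrm I+ww^{\mathsf T}\preceq3(\mathrm I+uu^{\mathsf T})$ for some $u$ with $\mathfrak l(u)\le1$, and so $\operatorname{tr}Q(\mathrm I+ww^{\mathsf T})^{-1}\ge\Gamma/3$. Put $s^2=12\operatorname{tr}Q/\Gamma$ and $\kappa=\Gamma/(12\log s)$. Let $w$ minimize

$$\operatorname{tr}Q(\mathrm I+ww^{\mathsf T})^{-1}+\kappa\log^+|w|_* .$$

The value at $s\mathrm I$ is at most $\Gamma/6$. Hence $|w|_*>1$, and $P=(\mathrm I+ww^{\mathsf T})^{-1}$ satisfies $\operatorname{tr}QP\le\Gamma/6$. Put $H=PQP$. Differentiating along $(1+t)w$, and along $w+tu$ for $t\downarrow0$, gives

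$$\operatorname{tr}(w^{\mathsf T}Hw)=\kappa/2,\qquad \operatorname{tr}(w^{\mathsf T}Hu)\le\kappa\,\mathfrak l(u)/2\quad\text{for all }u. \tag{6.2}$$

Let $\Pi$ be the projection on $\Theta$ in the metric $H$, and put $\psi(y)=\frac12\langle y-\Pi y,H(y-\Pi y)\rangle$. This function is convex, and its gradient is the Lipschitz vector field $H(y-\Pi y)$. Take any prior on $\Theta$ and an independent standard normal $\zeta$. Put

$$\tilde Y=Y+2K_dw\zeta,\qquad D=P(\tilde Y-\Pi\tilde Y),\qquad \bar H=E\nabla^2\psi(\tilde Y)\succeq0 .$$

Then $QD=P^{-1}\nabla\psi(\tilde Y)$. Gaussian integration by parts, first in $\xi$ and then in $\zeta$, gives

$$E\langle\xi,QD\rangle=\operatorname{tr}(P^{-1}\bar H)\ge\operatorname{tr}(ww^{\mathsf T}\bar H)=\frac{E\langle w\zeta,H(\tilde Y-\Pi\tilde Y)\rangle}{2K_d}=\operatorname{tr}(w^{\mathsf T}Hw)-\frac{\operatorname{tr}(w^{\mathsf T}Hu)}{2K_d},$$

where $u=E[(\Pi\tilde Y)\zeta^{\mathsf T}]$. Apply (6.1) to $\phi(\zeta)=E[\Pi\tilde Y\mid\zeta]$. By (6.2), the right side is at least $\kappa/4$.

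On the other hand, since $\theta\in\Theta$,

$$EQ(D)=EH(\tilde Y-\Pi\tilde Y)\le EH(\tilde Y-\theta)\le\Gamma/6+2K_d^2\kappa .$$

In $E\langle\xi,QD\rangle$ we may replace $\xi$ by $E[\xi\mid Y]$. The Schwarz inequality and (2.5) now give

$$I(Y)\ge\frac{\kappa^2/16}{\Gamma/6+2K_d^2\kappa}\ge c\Lambda^{-3}\Gamma,$$

because $\kappa\ge c\Gamma/\Lambda$ and $K_d\le C\Lambda$. This completes the proof.

**Proof of proposition 3.1.** We first find exact signed kernels and then discard their negative parts. This general plan also appears in Lou, Bresler and Pananjady, 2024.

Let $s=(1-\eta)m$ for the first kernel and $s=(1+\eta)m$ for the second. Let $p_\lambda$ be the Poisson probabilities and $\varphi_s$ the $N(0,s)$ density. Define the Hermite polynomials by $\sum_j\mathrm{He}_j(x)t^j/j!=\exp(xt-t^2/2)$. With $h_j(y)=\mathrm{He}_j((y+s)/\sqrt s)$, set

$$k(j\mid y)=e^{-y-s/2}s^{j/2}h_j(y)/j!,\qquad k'(y\mid j)=\varphi_s(y)s^{-j/2}h_j(y).$$

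The generating function gives

$$\sum_jk(j\mid y)t^j=e^{y(t-1)-s(t-1)^2/2},\qquad \sum_jp_\lambda(j)k'(y\mid j)=\varphi_s(y-\lambda).$$

So both kernels have total mass one, $k$ carries $N(\lambda,s)$ exactly to $\mathrm{Poisson}(\lambda)$, and $k'$ does the reverse. Replacing a kernel by its normalized positive part changes the image by at most twice the mean negative mass. It remains to bound that mass.

Write $y=s(1+2x)$ and $j=s(1+z)^2$, with $z\ge-1$. The zeros of $\mathrm{He}_j$ lie below $2\sqrt j$, so the kernels are nonnegative unless $x<z$. Cramér's inequality (Abramowitz and Stegun, 1964, 22.14.17) states that $|\mathrm{He}_j(u)|\le1.09\sqrt{j!}\,e^{u^2/4}$. It yields

$$|k(j\mid y)|\le2e^{sx^2}p_s(j)^{1/2},\qquad |k'(y\mid j)|\le s^{-1/2}e^{-sx^2}p_s(j)^{-1/2}. \tag{6.3}$$

By Stirling's formula,

$$p_s(j)\asymp(j+1)^{-1/2}\exp\{-2s(z^2+\psi(z))\},\qquad \psi(z)=\int_0^z\frac{(z-t)^2}{1+t}\,dt .$$

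Here $\psi(z)\le-|z|^3/3$ for $z\le0$, and $\psi(z)\ge c\min(z^2,z^3)$ for $z\ge0$. Put $\mu=(s+\lambda)/2$, and note that $|s-\lambda|\ge\eta m/2$.

For the first kernel, $s<\lambda$. If $y\ge\mu$, then $x\ge c\eta$, and by (6.3) the negative mass is at most

$$C\sum_{j:\,z>x}e^{-s\psi(z)}\le Cm\,e^{-c\eta^3m}.$$

If $y<\mu$, then $|y-s|\le|y-\lambda|$, and $\sum_j|k(j\mid y)|\le Cm\exp\{(y-\lambda)^2/4s\}$. The integral of this against $\varphi_s(y-\lambda)$ over $y<\mu$ is at most $Cm\,e^{-c\eta^2m}$.

For the second kernel, $s>\lambda$. If $j<\mu$, then $z\le-c\eta$, and the negative mass is at most

$$Ce^{-sz^2}p_s(j)^{-1/2}\le Cm\,e^{s\psi(z)}\le Cm\,e^{-c\eta^3m}.$$

If $j\ge\mu$, then $p_\lambda(j)\le p_s(j)$, because $\mu$ exceeds the logarithmic mean of $s$ and $\lambda$. By (6.3), these $j$ contribute at most $C\sum_{j\ge\mu}p_\lambda(j)^{1/2}\le Cm\,e^{-c\eta^2m}$. This completes the proof.

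**Proof of proposition 4.1.** Let $S_k=\sigma(\xi_1+\dots+\xi_k)$. Formula (2.7) gives the stated form of $Q$, with

$$w_{kl}=2\,(2\pi\sigma^2(l-k))^{-1/2}\,P\{S_k=\max_j|S_j|\mid S_k=S_l\}.$$

By Sparre Andersen's identities (Feller, 1971, ch. XII), a symmetric Gaussian walk stays negative for $i$ steps with probability $\gamma_i$, and a Gaussian bridge of $i$ steps stays nonpositive with probability $1/i$. So, given $S_k=S_l$, the event $S_k=\max_{1\le j\le d}S_j$ has probability $\gamma_{k-1}\gamma_{d-l}/(l-k)$. Given this event too, let $\beta_{kl}$ be the probability that $\min_jS_j\ge-S_k$. This proves the formula for $w_{kl}$.

Under this conditioning, the process $S_k-S_j$ splits at $k$ and $l$ into three independent nonnegative pieces, which are also independent of $S_1$. The number $\beta_{kl}$ is the probability that all three stay below $2S_k$.

The outer pieces are walks conditioned to stay positive, and converge after scaling to Brownian meanders (Iglehart, 1974). The middle piece is a bridge shifted cyclically to its extreme point, so its maximum is the range of a bridge. Hence, with probability at least $1/2$, the last two pieces stay below a fixed $C_1$. A meander has positive probability of ending above any given level while staying below $3/2$ of its final value. Since $S_1\to0$ in probability, applying this to the first piece gives $\beta_{kl}\ge c$ for $k\ge d/2$.

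It follows that $w_{kl}\ge cd^{-1/2}(l-k)^{-3/2}$ for $k\ge d/2$. Let $i\le d/8$ be a power of $2$. Consider the $i$-dimensional space of those $h$ for which $H$ consists of $i$ adjacent tents of equal width on $[d/2,d]$, with arbitrary heights $y_1,\dots,y_i$. On this space $|h|^2\asymp i\sum y_r^2$. The pairs $(k,l)$ lying within a single tent give $Q(h)\ge c\,i^{-1/2}\sum y_r^2$. The max–min characterization of eigenvalues gives the first part of (4.1) for such $i$, and hence for all $i\le d/8$.

Finally, by (2.3),

$$\operatorname{tr}(Q\Pi_j)=E\langle\nabla\ell(\xi),\Pi_j\xi\rangle\le E\ell(\Pi_j\xi).$$

The partial sums of the Haar vectors of level $j$ are $2^j$ tents of height at most $C2^{-j/2}$, with disjoint supports. So the last expectation is at most $C2^{-j/2}\sqrt{j+1}$. This completes the proof.
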